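# The Self-Directed Learning Complexity of Intersection-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many mistakes a learner must make when it chooses the order of the instances and the concept class is closed under intersection. Goldman and Sloan showed that one mistake suffices at VC-dimension 1, and conjectured that the VC-dimension bounds the number of mistakes for every intersection-closed class. The conjecture is known to be false, and we determine the bound that replaces it. For $n$ instances, the worst-case complexity at VC-dimension 2 is $\Theta(\log\log n)$. At VC-dimension $d\ge 3$ it is $\Theta(d\log n/\log\log n)$, uniformly for $d\le(\log n)^{1-\eta}$ with any fixed $\eta>0$. Thus the worst-case bound of the halving algorithm can be improved by an unbounded factor, and there is an exponential jump between dimensions 2 and 3. We also extend the separation between self-directed learning and partial equivalence queries from boxes to all intersection-closed classes of bounded VC-dimension that contain a long chain of concepts.

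## 1 Introduction

This paper concerns the relationship between self-directed learning and the Vapnik-Chervonenkis dimension. A self-directed learner repeatedly selects an instance, predicts its label, and is told the correct label. The optimal worst-case number of wrong predictions for a class $C$ is denoted $\mathrm{SDC}(C)$.

Goldman and Sloan [7] proved that classes of VC-dimension 1 have complexity 1, and gave classes of VC-dimension 2 and complexity 3. They also proved an upper bound for intersection-closed classes that satisfy an additional condition on spanning sets. We give upper bounds that need no additional condition, together with matching lower bounds.

Let $M(n,d)$ be the largest value of $\mathrm{SDC}(C)$ over intersection-closed classes of VC-dimension at most $d$ on at most $n$ instances. Thus $M(n,1)=1$. Our main result is the following.

**Theorem 1** *As $n\to\infty$:*

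*(a) $M(n,2)=\Theta(\log\log n)$.*

*(b) For fixed $0<\eta<1$ and all $3\le d\le(\log n)^{1-\eta}$,*
$$M(n,d)=\Theta\!\left(\frac{d\log n}{\log\log n}\right),$$
*with constants depending only on $\eta$.*

Section 2 motivates the problem, Sections 3 and 4 give definitions and two elementary lemmas, and Section 5 reviews earlier work. Section 6 constructs the classes that give the lower bounds. Section 7 proves the upper bound for VC-dimension 2, and Section 8 proves the general upper bound. Section 9 draws consequences for other learning models, and Section 10 lists open problems.

## 2 Motivation

Monomials and boxes can be learned with two mistakes, however large the instance space [7]. Once the empty concept is included, both classes are closed under intersection. Equivalently, every consistent sample has a unique most specific consistent concept. It is natural to ask how much this property alone gives the learner.

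The benchmark is the halving algorithm [11], which makes at most $\log|C|=O(d\log n)$ mistakes in any order. Without a choice of order, intersection-closure does not improve this bound: thresholds already force $\Omega(\log n)$ mistakes. Without intersection-closure, a choice of order does not improve the dependence on $n$ either [1, 2]. Theorem 1 shows that the two together do improve it, and by how much.

## 3 Preliminary Definitions

The instance space $X$ is finite, and a concept class is a nonempty family of subsets of $X$. We write $[k]=\{1,\dots,k\}$ and use $\log$ for the binary logarithm. A class $C$ *shatters* $Y\subseteq X$ if every subset of $Y$ equals $c\cap Y$ for some $c\in C$. The largest size of a shattered set is $\mathrm{VCD}(C)$. By Sauer's lemma [14], a class of VC-dimension at most $d$ on $n$ instances has at most $(n+1)^d$ concepts.

For a class $V$ and an instance $x$, let
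$$V_x=\{c\in V:x\in c\},\qquad V_{\bar x}=V\setminus V_x .$$
The instance is *open* for $V$ if both sets are nonempty. A *version space* of $V$ is a nonempty subclass consisting of all concepts consistent with some labeled sample, possibly the empty sample.

A class is *intersection-closed* if it contains the intersection of any two of its concepts. Its version spaces are then intersection-closed as well. An intersection-closed class $V$ contains its *most specific concept* $s(V)=\bigcap_{c\in V}c$.

Both upper bounds use the following observation.

**Lemma 2** *Let $V$ be intersection-closed, $c\in V$, and $x\notin c$. If $V_x$ shatters a set $Y\subseteq c$, then $V$ shatters $Y\cup\{x\}$.*

**Proof:** The concepts of $V_x$ give all labelings in which $x$ is positive. Their intersections with $c$ give all labelings in which $x$ is negative. ■

## 4 The Self-Directed Learning Model

The model is due to Goldman, Rivest, and Schapire [6]. A target $c_*\in C$ is hidden. In each trial a deterministic learner selects an unseen instance, predicts its label, and receives its label under $c_*$. The session ends when only one concept is consistent with the labels received. As in [5], we count mistakes and do not restrict running time.

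Thus $\mathrm{SDC}(V)=0$ if $|V|=1$. Otherwise $\mathrm{SDC}(V)$ is the minimum, over open instances $x$, of the two quantities
$$\max\{\mathrm{SDC}(V_x),\,1+\mathrm{SDC}(V_{\bar x})\},\qquad \max\{1+\mathrm{SDC}(V_x),\,\mathrm{SDC}(V_{\bar x})\}. \tag{1}$$
Passing to a subclass cannot increase the complexity.

For $k\ge1$, call a class $W$ *$k$-critical* if $\mathrm{SDC}(W)\ge k$ and $\mathrm{SDC}(W_x)\ge k-1$ for every open $x$.

**Lemma 3** *Let $k\ge1$.*

*(a) If $|V|\ge2$, and both $V_x$ and $V_{\bar x}$ have complexity at least $k-1$ for every open $x$, then $\mathrm{SDC}(V)\ge k$.*

*(b) If $\mathrm{SDC}(V)\ge k$, then $V$ has a $k$-critical version space.*

**Proof:** Part (a) is immediate from (1). For (b), take an inclusion-minimal version space $W$ with $\mathrm{SDC}(W)\ge k$. If $x$ is open for $W$, then $\mathrm{SDC}(W_{\bar x})\le k-1$. The second quantity in (1) is at least $k$, so $\mathrm{SDC}(W_x)\ge k-1$. ■

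## 5 Previous Work

The results of Goldman and Sloan described in the introduction are their Theorems 7, 8, and 10. Their Conjecture 11 asserts that $M(n,d)\le d$.

Ben-David, Eiron, and Kushilevitz [2] showed that no function of the VC-dimension bounds the complexity of general classes. Their recursive construction forces $\Omega(\log n)$ mistakes at constant VC-dimension. Ben-David and Eiron [1] refuted the conjecture, and Kuhlmann [10] showed that the complexity is unbounded even for intersection-closed classes of VC-dimension 2. Devulapalli and Hanneke [5] characterized the complexity by a labelling game, and Lemma 3 contains the elementary part of that viewpoint. Recently, Devale, Phillips, and Ramaswami [4] used Kuhlmann's construction in a model with one-sided feedback, where they place the corresponding rate between $\omega(1)$ and $O(\log n)$.

We know of no earlier upper bound on $M(n,d)$, for any fixed $d\ge2$, of smaller order than $\log n$. The new parts of Theorem 1 are both upper bounds and the lower bound in (b). The lower bound in (a) is a form of Kuhlmann's separation. We prove it to have an explicit size estimate and claim no novelty for it.

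Several ideas below come from earlier work. The cyclic three-way branching in Section 6.2 follows the idea of [1, 2]; the names and colors that we add keep the VC-dimension bounded after closing under intersection. Section 8 uses the most specific concept as in the closure algorithm [9], weights on concepts in the spirit of [12], and $\varepsilon$-nets [3, 8].

## 6 Self-Directed Learning Complexity for Two Concept Classes

### 6.1 Nested parabolas

**Theorem 4** *For every $k\ge1$ there is an intersection-closed class $P_k$ on at most $8^{2^{k-1}}$ instances with $\mathrm{VCD}(P_k)\le2$ and $\mathrm{SDC}(P_k)\ge k$.*

**Proof:** Let $P_1$ consist of all subsets of a two-point set. Suppose $P_k$ has $n_k$ instances, and choose a prime $p$ with $n_k<p\le2n_k$. The new instance space is $\mathbb F_p^2$. For each point $a$, let
$$Q_a=\{a+(t,t^2):t\in\mathbb F_p\}.$$
Since $p$ is odd, $|Q_a\cap Q_{a'}|\le1$ whenever $a\ne a'$.

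Place a copy of $P_k$ inside $Q_a\setminus\{a\}$, and add $a$ to each of its concepts. Call the resulting class $B_a$. Let $P_{k+1}$ consist of the empty set, all singletons, and the concepts of all the $B_a$. This class is intersection-closed.

A shattered triple would lie in some $Q_a$. Every concept containing at least two of its points belongs to $B_a$. Since $B_a$ is intersection-closed, it would shatter the triple, contrary to $\mathrm{VCD}(P_k)\le2$.

Each instance $a$ is positive throughout $B_a$, and is negative throughout $B_{a'}$ for any $a'$ with $a\notin Q_{a'}$. Such an $a'$ exists, so Lemma 3(a) gives $\mathrm{SDC}(P_{k+1})\ge k+1$. Finally, $4n_1=8$ and $4n_{k+1}\le(4n_k)^2$, which gives the size bound. ■

Hence $M(n,2)=\Omega(\log\log n)$.

### 6.2 Tagged permutations

We now show that one more dimension allows a far smaller instance space.

**Theorem 5** *For all $k,m\ge1$ there is an intersection-closed class on $m\,3^k\,k!$ instances with VC-dimension at most $3m$ and self-directed learning complexity at least $mk$.*

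**Proof:** We first treat $m=1$. A *letter* is a pair in $[k]\times\mathbb Z_3$, whose components are its *name* and its *tag*. A *tagged permutation* is a word $u=u[1]\cdots u[k]$ in which every name occurs once. These $3^kk!$ words are the instances. The *color* of $u$ is the name of its last letter. Put
$$\kappa_i(u)=\bigl(\mathrm{color}(u),\ \mathrm{tag}(u[i])+1\bigr),$$
and note that $\kappa_i(u)\ne u[i]$.

Each tagged permutation $\sigma$ defines a concept $c_\sigma$. We put $u\in c_\sigma$ if $u\ne\sigma$ and, at the first position $i$ where the two words differ, $\sigma[i]=\kappa_i(u)$. Let $H_k$ consist of the intersections of all nonempty families of these concepts. We use two properties.

(i) Suppose $u$ and $\sigma$ agree before position $i$. If $\sigma[i]=\kappa_i(u)$, then $u\in c_\sigma$. If $u\in c_\sigma$, then $\sigma[i]\in\{u[i],\kappa_i(u)\}$.

(ii) When restricted to the instances of one color, any two concepts $c_\sigma,c_{\sigma'}$ are nested or disjoint.

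Property (i) follows from the definition. For (ii), fix a color $z$ and let $i$ be the position of the name $z$ in $\sigma$. An instance of color $z$ lies in $c_\sigma$ exactly when it agrees with $\sigma$ before position $i$ and its $i$th tag is $\mathrm{tag}(\sigma[i])-1$. If each letter is written with its tag before its name, this condition specifies a prefix. Sets specified by prefixes are nested or disjoint.

*The mistake bound.* For a prefix $v$ of a tagged permutation, let $G_v=\{c_\sigma:\sigma\text{ extends }v\}$. We show by downward induction on $|v|$ that $\mathrm{SDC}(G_v)\ge k-|v|$. This is trivial for $|v|=k$.

Let $|v|=i-1<k$. An instance that does not extend $v$ is not open for $G_v$. If $u$ extends $v$, then its color does not occur as a name in $v$. Hence both
$$v'=v\,\bigl(\mathrm{color}(u),\mathrm{tag}(u[i])+1\bigr),\qquad v''=v\,\bigl(\mathrm{color}(u),\mathrm{tag}(u[i])+2\bigr)$$
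are prefixes of tagged permutations. By (i), $u$ is positive throughout $G_{v'}$ and negative throughout $G_{v''}$. In particular $|G_v|\ge2$, and Lemma 3(a) completes the induction. Thus $\mathrm{SDC}(H_k)\ge k$.

*The VC-dimension.* Suppose $H_k$ shatters $u_1,\dots,u_4$. Since its concepts are intersections of concepts $c_\sigma$, there are words $\sigma_0,\dots,\sigma_4$ such that
$$u_j\in c_{\sigma_l}\iff j\ne l\qquad(1\le j\le4,\ 0\le l\le4).$$
Let $i$ be the first position at which these five words do not all agree, and put $\alpha_l=\sigma_l[i]$. Each $u_j$ shares their first $i-1$ letters, since otherwise all five concepts would label it alike. By (i),
$$\alpha_l\in\{u_j[i],\kappa_i(u_j)\}\ \text{ for }l\ne j,\qquad \alpha_j\ne\kappa_i(u_j). \tag{2}$$

If three of the $\alpha_l$ were distinct, any $j\in[4]$ other than their three indices would violate (2). So the $\alpha_l$ take exactly two values, which divide $\{0,\dots,4\}$ into two blocks.

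Suppose $j\ge1$ belongs to a block of size at least two. Then both values occur among the $\alpha_l$ with $l\ne j$. By (2), $u_j[i]$ is the value of the block of $j$, and $\kappa_i(u_j)$ is the value of the other block. Consequently the other block's tag is $\mathrm{tag}(\alpha_j)+1$, and the other block's name is the color of $u_j$.

If both blocks had size at least two, each tag would exceed the other by 1, which is impossible in $\mathbb Z_3$. So one block has size four. It contains three nonzero indices, say $1,2,3$, and then $u_1,u_2,u_3$ have the same color. On these instances $c_{\sigma_1}$ and $c_{\sigma_2}$ cut out $\{u_2,u_3\}$ and $\{u_1,u_3\}$, contradicting (ii). Thus $\mathrm{VCD}(H_k)\le3$.

*General $m$.* Take $m$ copies of $H_k$ on disjoint instance spaces, and form all unions of one concept from each copy. This class is intersection-closed and has VC-dimension at most $3m$. The induction above, applied in the copy containing the selected instance, shows that the subclass formed from $G_{v_1},\dots,G_{v_m}$ has complexity at least $\sum_j(k-|v_j|)$. Empty prefixes give $mk$. ■

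For $3\le d\le\sqrt n$, take $m=\lfloor d/3\rfloor$ and the largest $k$ with $3^kk!\le\sqrt n$. This gives $M(n,d)=\Omega(d\log n/\log\log n)$, the lower bound in Theorem 1(b).

## 7 Classes of Vapnik-Chervonenkis Dimension Two

In Theorem 4, each additional mistake squares the size of the instance space. We now show that doubly exponential growth is unavoidable in dimension 2.

Say that $x$ *implies* $y$ in $V$ if $V_x\subseteq V_y$. A *chain* is a set of instances in which, of any two, one implies the other. The *width* of $V$ is the least number of chains that cover its open instances. It is at most $|X|$ and does not increase on passing to a subclass.

The complexity is at most the width. Indeed, list each chain so that every instance implies the later ones. Predict negative along the list until a positive instance is seen, and positive afterwards. This costs at most one mistake per chain.

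The next lemma covers the open instances of a hard version space by few concepts.

**Lemma 6** *Let $V$ be intersection-closed, with $\mathrm{VCD}(V)\le2$ and width at most $r$, where $r\ge2$. Suppose $\mathrm{SDC}(V)\ge j+15$ for an integer $j\ge0$, and put $m=\lfloor2r^{1/4}\ln r\rfloor+1$. Then $V$ has a version space $W$ with $\mathrm{SDC}(W)>j$ whose open instances are covered by at most $m$ concepts $s(U)$, where each $U$ is a version space of $W$ with $\mathrm{SDC}(U)\ge j$.*

**Proof:** Fix chains $I_1,\dots,I_r$ covering the open instances of $V$. For a version space $W$ of $V$, let $T(W)$ be the set of triples $(i_1,i_2,i_3)\in[r]^3$ for which there exist

- instances $q_l\in I_{i_l}$, for $l=1,2,3$, any two of which form a two-element set shattered by $W$, and
- a version space $U$ of $W$ with $\mathrm{SDC}(U)\ge j$ and $q_1,q_2,q_3\in s(U)$.

If $W'$ is a version space of $W$, then $T(W')\subseteq T(W)$.

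We first show that $T(W)\ne\emptyset$ whenever $\mathrm{SDC}(W)\ge j+3$. Put $U^0=W$. For $l=1,2,3$, let $W^l$ be a $(j+4-l)$-critical version space of $U^{l-1}$. Choose an open instance $q_l$ of $W^l$ that lies in the fewest concepts of $W^l$, and put $U^l=(W^l)_{q_l}$. Then $\mathrm{SDC}(U^3)\ge j$, and $s(U^3)$ contains all three instances.

For $l<l'$, the instance $q_{l'}$ is open for $U^l$. So $W^l$ realizes the labelings $(1,1)$ and $(1,0)$ of $(q_l,q_{l'})$. By the choice of $q_l$, it realizes $(0,1)$ at least as often as $(1,0)$. An intersection gives $(0,0)$, so the pair is shattered. All three instances are open for $V$ and therefore lie in the fixed chains. This proves $T(W)\ne\emptyset$.

Next we find $W$. Let $V^0$ be a $(j+15)$-critical version space of $V$. Given a $(j+15-i)$-critical $V^i$, suppose some open $x$ satisfies
$$|T((V^i)_x)|<r^{-1/4}\,|T(V^i)|.$$
In that case let $V^{i+1}$ be a $(j+14-i)$-critical version space of $(V^i)_x$. Twelve such steps would give $|T(V^{12})|<r^{-3}r^3=1$, although $\mathrm{SDC}(V^{12})\ge j+3$. The process therefore stops earlier, at a version space $W$ with $\mathrm{SDC}(W)\ge j+4$ and
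$$|T(W_x)|\ge r^{-1/4}\,|T(W)|>0\quad\text{for every open }x. \tag{3}$$

From each chain that contains open instances of $W$, select one that implies all the others. Let $R$ be the set of selected instances. Then $|R|\le r$, and any concepts of $W$ that cover $R$ cover all its open instances.

Let $R'\subseteq R$ be nonempty. By (3) and averaging, some triple belongs to $T(W_x)$ for all $x$ in a set $R''\subseteq R'$ of size at least $r^{-1/4}|R'|$. For each $x\in R''$, fix witnesses $q_1^x,q_2^x,q_3^x$ and $U^x$ for this triple. Since $U^x\subseteq W_x$, we have $x\in s(U^x)$.

Consider distinct $x,y\in R''$. For each $l$, the instances $q_l^x$ and $q_l^y$ lie in the same chain. After exchanging $x$ and $y$ if necessary, $q_l^y$ implies $q_l^x$ for at least two values of $l$. The concept $s(U^y)\in W$ then contains a pair shattered by $W_x$. Since $\mathrm{VCD}(W)\le2$, Lemma 2 forces $x\in s(U^y)$.

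Thus for all $x,y\in R''$, either $x\in s(U^y)$ or $y\in s(U^x)$. By averaging, some $s(U^y)$ contains at least half of $R''$, and hence at least a fraction $1/(2r^{1/4})$ of $R'$.

Apply this repeatedly, with $R'$ the part of $R$ not yet covered. After $m$ steps, at most $r\exp(-m/(2r^{1/4}))<1$ instances remain. ■

Two applications of the lemma reduce the width.

**Theorem 7** *An intersection-closed class of VC-dimension at most 2 and width at most $r$, where $r\ge4$, has self-directed learning complexity $O(\log\log r)$.*

**Proof:** Let $f(r)\le r$ be the largest complexity of an intersection-closed class of VC-dimension at most 2 and width at most $r$. With $m$ as in Lemma 6, we claim that
$$f(r)\le30+f(m^2). \tag{4}$$
Let $V$ attain $k=f(r)$. We may assume $k\ge30$.

Lemma 6 with $j=k-15$ gives a version space $W$ and a cover $s(U_1),\dots,s(U_t)$ of its open instances, where $1\le t\le m$. Number the cover so that $s(U_1)$ is maximal under inclusion. Now apply the lemma to $U_1$ with $j=k-30$. We obtain a version space $W'$ of $U_1$ with $\mathrm{SDC}(W')>k-30$, whose open instances are covered by at most $m$ concepts $c_l\in W'$.

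An open instance of $W'$ is open for $W$ and lies outside $s(U_1)$. It therefore belongs to a set $s(U_i)\cap c_l$ with $s(U_i)\ne s(U_1)$. We show that each such set is a chain for $W'$.

By maximality there is an instance $x\in s(U_1)\setminus s(U_i)$. Since $W'\subseteq W_x$, Lemma 2 shows that $W'$ shatters no pair in $s(U_i)$. Suppose that $s(U_i)\cap c_l$ contained two instances, neither implying the other in $W'$. The two concepts witnessing this, their intersection, and $c_l$ would shatter the pair, a contradiction.

Hence $W'$ has width at most $m^2$, proving (4). For $r$ above an absolute constant, $m^2\le r^{3/4}$. After $O(\log\log r)$ applications of (4), the argument of $f$ is bounded by a constant. ■

Together with Theorem 4, this proves Theorem 1(a).

## 8 A Weighted Version Space Algorithm

The halving algorithm gains a factor of 2 from each mistake. We now show that, for an intersection-closed class, two mistakes can be made to gain any prescribed factor $b$, apart from an overhead independent of the size of the class.

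**Theorem 8** *There is an absolute constant $A$ such that, for every $d\ge1$, every intersection-closed class $C$ with $\mathrm{VCD}(C)\le d$, and every real $b\ge2$,*
$$\mathrm{SDC}(C)\le\frac{2\log|C|}{\log b}+A\,d^2b^2\log^2b .$$

We use the following standard form of the $\varepsilon$-net theorem [3, 8], obtained by applying it to symmetric differences of concepts.

**Net theorem.** *There is an absolute constant $A_0>0$ with the following property. Let $d\ge1$ and $b\ge2$. For any class of VC-dimension at most $d$ on a finite probability space, there is a set of at most $L=\lceil A_0\,d\,b\log b\rceil$ points such that any two concepts agreeing on it differ with probability at most $1/(2b)$.*

**Proof of Theorem 8:** The learner maintains the version space $V$, updated after every trial, and a positive weight $w(c)$ for each $c\in V$. All weights are initially 1. The weight of a set of concepts is the sum of their weights.

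The learner also keeps a finite list of *cells*. A cell is a set $Y\subseteq X$ with an integer *height* $e(Y)\ge0$ and a *mass* $\mu(Y)>0$. Cells may overlap, and the same set may occur several times. Initially the only cell is $X$, with height $d$ and mass 1. We maintain three invariants.

- **(I1)** $w(V)\le|C|$.
- **(I2)** For each cell $Y$, the class $V$ shatters no subset of $Y$ of size greater than $e(Y)$.
- **(I3)** Every open instance of $V$ lies in cells of total mass at least 1.

Define the potential
$$\Psi=\sum_Y\mu(Y)\,(2b)^{e(Y)} .$$
Initially $\Psi=(2b)^d$. By (I3), $\Psi\ge1$ whenever $|V|>1$. Each round will either increase the weight of the target substantially or decrease $\Psi$.

*Tests.* Given the current $V$ and $w$, define a set $K(Y)$ for each cell. If $Y$ contains no open instance, put $K(Y)=\emptyset$. Otherwise choose an open instance $z=z(Y)\in Y$ minimizing $w(V_z)$, and put
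$$K(Y)=\{y\in Y:\ y\text{ is open and }w(V_z\setminus V_y)\le w(V)/b\}.$$
Then $z\in K(Y)$. By the choice of $z$, every open $y\in Y\setminus K(Y)$ satisfies
$$w(V_y\setminus V_z)\ge w(V_z\setminus V_y)>w(V)/b. \tag{5}$$

To *test* $Y$, predict that $z$ is negative. If this is correct, the test is *void*. Otherwise predict the remaining members of $K(Y)$ positive, stopping at the first further mistake. The test *fails* if such a mistake occurs and *succeeds* if none does. When $K(Y)=\emptyset$, the test succeeds without a trial.

Thus a test succeeds exactly when $K(Y)\subseteq c_*$. A void test costs no mistakes, a successful test at most one, and a failed test two. The learner repeats the round in Figure 1 as long as $|V|>1$ at the start of the round.

---

1. Fix the distribution $\pi(Y)=\mu(Y)(2b)^{e(Y)}/\Psi$ on cells.

2. Repeat until $L$ tests have succeeded in this round:

   (a) Compute all sets $K(Y)$ from the current $V$ and $w$. For $c\in V$, put $p(c)=\pi\{Y:K(Y)\subseteq c\}$.

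   (b) Test a cell $Y$ satisfying
   $$\sum_{c\in V:\,K(Y)\subseteq c}\frac{w(c)}{p(c)}\le w(V).$$

   (c) If the test fails, multiply every remaining weight by $b$. If it succeeds, divide every remaining weight $w(c)$ by $p(c)$.

   For $g\in[L]$, let $V^g,w^g,K^g,z^g,p^g$ denote the values just before the $g$th successful test.

3. Give each pair $(g,Y)$ probability $\rho(g,Y)=\pi(Y)/L$. For $c\in C$, put $\hat c=\{(g,Y):K^g(Y)\subseteq c\}$. Apply the net theorem to $\{\hat c:c\in C\}$. For each of the at most $L$ chosen pairs, predict the unseen members of $K^g(Y)$ positive, stopping at the first mistake.

4. For each cell $Y$ such that $K^g(Y)\subseteq s(V)$ for some $g$, fix one such $g$ and delete $Y$. If $K^g(Y)\ne\emptyset$, then for every $c\in V^g$ with $z^g(Y)\notin c$, add the cell $Y\cap c$ with height $e(Y)-1$ and mass $\mu(Y)\,b\,w^g(c)/w^g(V^g)$.

**Figure 1:** One round of the weighted version space algorithm.

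---

*The round is well defined.* Every $p(c)$ appearing in the sum in step 2(b) is positive. The average of that sum over $Y\sim\pi$ is $w\{c\in V:p(c)>0\}\le w(V)$, so a suitable cell exists. Every void or failed test removes a concept from $V$, so step 2 terminates.

For step 3 we need the class of sets $\hat c$ to have VC-dimension at most $d$. Suppose it shatters $t$ pairs, with associated sets $K_1,\dots,K_t$. There is a concept $c_0$ containing all these sets. For each $i$ there is a concept $c_i$ that contains $K_l$ exactly when $l\ne i$. Choose $x_i\in K_i\setminus c_i$. These instances are distinct, and intersections of $c_0,\dots,c_t$ shatter them. Hence $t\le d$.

*The invariants hold.* A void test only removes weight. After a failed test, the remaining concepts lie in $V_z\setminus V_y$ for some $y\in K(Y)$. They carry at most a fraction $1/b$ of the previous weight, so multiplication by $b$ preserves (I1). After a successful test, the remaining concepts are those containing $K(Y)$, and (I1) follows from step 2(b).

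Shrinking $V$ preserves (I2) and (I3), so it remains to check step 4. Let $Y$ be deleted using the index $g$. If $K^g(Y)=\emptyset$, then $Y$ has no open instance and its deletion is harmless.

Otherwise put $z=z^g(Y)$. Since $z$ is open for $V^g$, we have $e(Y)\ge1$. Since $z\in s(V)$, we have $V\subseteq(V^g)_z$. If $V$ shattered $e(Y)$ instances of a new cell $Y\cap c$, then by Lemma 2 the class $V^g$ would shatter $e(Y)+1$ instances of $Y$. This proves (I2) for the new cells.

Now let $y\in Y$ be open for $V$. It is open for $V^g$, and it is not in $K^g(Y)\subseteq s(V)$. By (5), the new cells containing $y$ have total mass
$$\mu(Y)\,b\,\frac{w^g\bigl((V^g)_y\setminus(V^g)_z\bigr)}{w^g(V^g)}>\mu(Y).$$
This proves (I3).

The cells replacing $Y$ have total mass at most $b\,\mu(Y)$ and height $e(Y)-1$. Their contribution to $\Psi$ is therefore at most half that of $Y$. In particular, $\Psi$ never increases.

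*Counting rounds.* Call a round *dense* if $\rho(\hat c_*)\ge1/b$, and *sparse* otherwise.

Consider a dense round, and let $h=s(V)$ after step 3. Then $h\in C$ and $h\subseteq c_*$. If a chosen pair has $K^g(Y)\subseteq c_*$, all members of $K^g(Y)$ have been seen to be positive, so $K^g(Y)\subseteq h$. Thus $\hat h$ and $\hat c_*$ agree on the chosen pairs, and the net theorem gives $\rho(\hat h)\ge1/(2b)$.

Every pair in $\hat h$ has its cell deleted in step 4. The deleted cells therefore have $\pi$-probability at least $1/(2b)$, and the round multiplies $\Psi$ by at most $1-1/(4b)$. Since $\Psi\ge1$ at the start of every round, the number $D$ of dense rounds satisfies
$$D\le4bd\ln(2b)+1. \tag{6}$$

In a sparse round,
$$\frac1L\sum_{g=1}^Lp^g(c_*)=\rho(\hat c_*)<\frac1b .$$
By the inequality of arithmetic and geometric means, the successful tests of this round multiply $w(c_*)$ by $\prod_g1/p^g(c_*)>b^L$. Every failed test, in any round, multiplies $w(c_*)$ by $b$, and no step decreases it. If there are $S$ sparse rounds and $F$ failed tests in all, then (I1) gives
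$$b^{F+LS}\le|C|. \tag{7}$$

By (6) and (7), the algorithm terminates with $V=\{c_*\}$. Apart from failed tests, a round costs at most $L$ mistakes in step 2 and at most $L$ in step 3. The total is at most
$$2F+2L(S+D)\le\frac{2\log|C|}{\log b}+2L\bigl(4bd\ln(2b)+1\bigr).$$
Since $L=O(db\log b)$, the theorem follows. ■

We can now finish the proof of Theorem 1(b). Let $d\le(\log n)^{1-\eta}$ and take $b=(\log n)^{\eta/4}$, which is at least 2 for large $n$. Theorem 8 and Sauer's lemma give
$$M(n,d)\le\frac{8d\log(n+1)}{\eta\log\log n}+A\,d\,(\log n)^{1-\eta/2}(\log\log n)^2=O\!\left(\frac{d\log n}{\log\log n}\right).$$
The matching lower bound was proved in Section 6.2.

## 9 Relation to Other Learning Models

A partial equivalence query [13] assigns labels to some of the instances. The answer either confirms all these labels or identifies a wrong one. Let $\text{LC-PARTIAL}(C)$ be the number of such queries needed to identify a target in $C$.

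Goldman and Sloan [7, Theorem 6] proved that $\mathrm{SDC}(C)\le\text{LC-PARTIAL}(C)$, and used boxes to show that the inequality can be strict. The separation holds much more generally.

**Theorem 9** *Fix $d$ and $\gamma>0$. Let $C$ be an intersection-closed class on $n$ instances with $\mathrm{VCD}(C)\le d$, containing at least $n^\gamma$ concepts that are totally ordered by inclusion. Then, as $n\to\infty$,*
$$\mathrm{SDC}(C)=O\bigl(\text{LC-PARTIAL}(C)/\log\log n\bigr).$$
*If $d\le2$, then $\mathrm{SDC}(C)=O(\log\text{LC-PARTIAL}(C))$.*

**Proof:** We recall the chain argument of Maass and Turán [13]. Restrict the target to the nested concepts and consider any query. The concepts that omit some instance labeled positive all omit a common such instance. Those that contain some instance labeled negative all contain a common such instance. The remaining concepts agree with the query. One of three answers therefore retains at least a third of the candidates, so $\text{LC-PARTIAL}(C)\ge\gamma\log_3n$. Now apply Theorem 1. ■

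Our bound also applies to *self-directed apple tasting*, in which a label is revealed only after a positive prediction. Let $d$ be the VC-dimension of the closure of a class under unions. Devale, Phillips, and Ramaswami [4] bound the optimal expected number of mistakes on $n$ instances by $O(d\log n)$. They also bound it by $d$ times the largest self-directed complexity of a finite restriction of the class.

Apply their second bound after restricting the class to the $n$ given instances. With its labels complemented, each further restriction is a subclass of an intersection-closed class of VC-dimension at most $d$. The number of mistakes is therefore at most $d\,M(n,d)$. For fixed $d$, this improves their $O(\log n)$ to $O(\log n/\log\log n)$, and to $O(\log\log n)$ when $d\le2$.

## 10 Conclusions and Open Problems

For every fixed VC-dimension, the order of the worst-case self-directed learning complexity of intersection-closed classes is now known. It is $1$ in dimension 1, $\log\log n$ in dimension 2, and $\log n/\log\log n$ in every higher dimension. The dependence on $d$ is linear for $3\le d\le(\log n)^{1-\eta}$.

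We have not determined $M(n,d)$ for larger $d$. Theorem 5 gives a lower bound of order $d\log(n/d)/\log\log(n/d)$ whenever $d\ge3$ and $n/d$ is large. This would be tight throughout if the additive term in Theorem 8 could be replaced by $d$ times a polynomial in $b$. Can it?

Our upper bounds count mistakes only, and the list of cells in Section 8 can be very long. It would be interesting to obtain the same bounds in time polynomial in $n$ and $d$, given an oracle for the most specific consistent concept.

## References

[1] Shai Ben-David and Nadav Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33:87–104, 1998.

[2] Shai Ben-David, Nadav Eiron, and Eyal Kushilevitz. On self-directed learning. In *Proceedings of the Eighth Annual Conference on Computational Learning Theory*, pages 136–143, 1995.

[3] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

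[4] Tanmay Devale, Reed Phillips, and Arvind Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

[5] Pramith Devulapalli and Steve Hanneke. The dimension of self-directed learning. In *Algorithmic Learning Theory*, 2024. arXiv:2402.13400.

[6] Sally A. Goldman, Ronald L. Rivest, and Robert E. Schapire. Learning binary relations and total orders. In *30th Annual Symposium on Foundations of Computer Science*, pages 46–51, 1989.

[7] Sally A. Goldman and Robert H. Sloan. The power of self-directed learning. AAAI Spring Symposium, Technical Report SS-93-06, 1993. Full version in *Machine Learning*, 14:271–294, 1994. Theorem numbers refer to the symposium version.

[8] David Haussler and Emo Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[9] David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

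[10] Christian Kuhlmann. On teaching and learning intersection-closed concept classes. In *Computational Learning Theory (EuroCOLT)*, Lecture Notes in Computer Science 1572, 1999.

[11] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[12] Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[13] Wolfgang Maass and György Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[14] Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
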